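# Finite-time ReLU flows and piecewise linear isotopy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Li, Lin and Shen measure the depth needed to learn a diffeomorphism by the least time in which the flows of a control family approximate it arbitrarily well. We ask which smooth diffeomorphisms need only finite time. For ReLU layers on a sphere, or on any suitably embedded closed manifold, of dimension at least five, they are exactly those that are *piecewise linearly* isotopic to the identity. A $C^1$ activation reaches at most the smooth isotopy class, and unlimited time gives the topological one. In particular, layer-normalised ReLU flows reach Milnor's exotic diffeomorphisms of $S^6$ in finite time, which no $C^1$ activation can do. On the six-torus there are smooth targets that ReLU flows approximate, but never in bounded time.

**Contents.** 1. Introduction. 2. Problem formulation and main results. 3. Finite-time approximation by flows: spheres. 4. Finite-time approximation by flows: the general case. 5. Applications.

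## 1. Introduction

A residual network applies the updates $x_{k+1}=x_k+\Delta t\,f_k(x_k)$, with each $f_k$ taken from a family $\mathcal F$ fixed by the architecture. Its continuous idealisation is the control system

$$\dot x(t)=f_t(x(t)),\qquad f_t\in\mathcal F,\qquad t\in[0,T],$$

in which $T$ plays the role of depth. Density theorems for such flows [2, 20, 24] let $T$ grow as the error decreases. Cheng, Li, Lin and Shen [5] study instead the least $T$ that suffices for every accuracy, and identify it with a sub-Finsler distance. This distance can be infinite. The targets therefore split into components, and a network of bounded depth must be initialised in the right one. They illustrate this with orientation.

What are these components, if the targets are smooth? Smooth vector fields are superpositions of ReLU neurons, so every diffeomorphism smoothly isotopic to the identity is at finite distance from it. This class is the usual setting for controllability of diffeomorphisms [1, 2], and the finite-time result for lifted targets in [5] is also proved by constructing a smooth isotopy. One might expect that nothing else is reachable. We show that the kink of ReLU changes the answer from smooth isotopy to piecewise linear (PL) isotopy.

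The closest earlier result we know is due to Fletcher and Markovic [10]. They join every orientation-preserving $C^1$ diffeomorphism of a sphere to the identity through bi-Lipschitz maps, and factor it into maps of small distortion. Their path contains infinitely many copies of the diffeomorphism accumulating at a point, and its velocity is not confined to a control family. We use a different construction, treat general manifolds, and prove a matching obstruction.

Here is the picture behind the proof. An exotic diffeomorphism of a disc twists the concentric spheres along a loop of diffeomorphisms. One can undo it by sliding the loop into the centre. The velocity then has a conical singularity, which $C^1$ layers cannot produce and commutators of ReLU flows can. In the other direction, the difference between PL and topological isotopy is concentrated in codimension two. At a generic singular point of codimension two, a ReLU flow is infinitesimally planar, and planar homeomorphisms carry no obstruction.

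## 2. Problem formulation and main results

### 2.1 Notations

Throughout, $M$ is a closed connected smooth $d$-manifold embedded in the closed unit ball of $\mathbb R^n$. We write $P_x$ for the orthogonal projection onto $T_xM$, and $I=[0,1]$. Diffeomorphisms are $C^\infty$, and isotopies start at the identity. The flow of a field $v$ is $\varphi_v^t$. For a manifold $W$, the group $\mathrm{Diff}_0(W)$ consists of the end maps of compactly supported smooth isotopies.

Fix a smooth triangulation $h:K\to M$. A diffeomorphism $\psi$ is *PL isotopic to the identity* if $h$ and $\psi h$ are the ends of a level-preserving homeomorphism $K\times I\to M\times I$ that is a smooth embedding on each simplex of some subdivision. Equivalently, $\psi$ lies in the kernel of the standard map $\pi_0\mathrm{Diff}(M)\to\pi_0\mathrm{PL}(M)$.

### 2.2 Formulation and main results

For a locally Lipschitz activation $\sigma$, consider

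$$\mathcal F_\sigma=\{x\mapsto\sigma(a\cdot x+b)\,P_xw:\ (a,b,w)\in\Lambda\},\qquad \Lambda=\{|a|,|b|,|w|\le1\}.$$

On the unit sphere this is the layer-normalisation model of [5], in any dimension and with trainable bias. Let $\mathcal A(T)$ be the set of compositions of flows of $\mathcal F_\sigma$ with total time $T$. Following [5], put

$$\mathbf C_\sigma(\psi)=\inf\{T:\psi\in\overline{\mathcal A(T)}\},\qquad \mathcal T_\sigma=\{\psi:\mathbf C_\sigma(\psi)<\infty\},$$

with closure in the uniform topology. The distance between $\psi_1$ and $\psi_2$ is $\mathbf C_\sigma(\psi_1\psi_2^{-1})$.

We use the standard relaxation theorem, as in the proof of the main theorem of [5]. It says that $\psi\in\mathcal T_\sigma$ exactly when $\psi=\phi_1$ for a solution of

$$\dot\phi_t(x)=\int_\Lambda\sigma(a\cdot\phi_t(x)+b)\,P_{\phi_t(x)}w\;d\nu_t,\qquad\phi_0=\mathrm{Id},\tag{2.1}$$

where $(\nu_t)$ is a measurable family of positive measures of bounded mass. In particular, $\mathcal T_\sigma$ is a group of bi-Lipschitz homeomorphisms.

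A *ReLU field* on $\mathbb R^k$ is a field $v(z)=\int\mathrm{ReLU}(a\cdot z+b)\,d\mathfrak m(a,b)$, where $\mathfrak m$ is a finite $\mathbb R^k$-valued measure with compact support.

**Definition 2.1.** A chart $\chi:B\to M$, defined on a ball centred at $0$, is *flat* if it carries the restriction of every ReLU field to the restriction of a field $\int_\Lambda\mathrm{ReLU}(a\cdot x+b)P_xw\,d\nu$ with $\nu$ finite.

On the unit sphere, $\chi(z)=(z,1)/|(z,1)|$ is flat. It carries $\mathrm{ReLU}(a\cdot z+b)w$ to $\mathrm{ReLU}((a,b)\cdot x)P_x(w,0)$. An open piece of an affine $d$-plane in $M$ also gives a flat chart. Hence every embedding acquires one after a modification near a single point.

**Theorem 2.2.** *Let $d\ge5$ and let $\psi$ be a diffeomorphism of $M$. If $\mathbf C_{\mathrm{ReLU}}(\psi)<\infty$, then $\psi$ is PL isotopic to the identity. If $M$ has a flat chart, the converse holds.*

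The next proposition gives the two neighbouring statements. They follow quickly from known results; compare [23] for the second.

**Proposition 2.3.** *Let $\psi$ be a diffeomorphism of $M$.*

1. *If $\sigma\in C^1$ and $\mathbf C_\sigma(\psi)<\infty$, then $\psi\in\mathrm{Diff}_0(M)$. Conversely, $\mathrm{Diff}_0(M)\subset\mathcal T_\sigma$ for $\sigma=\mathrm{ReLU}$ and $\sigma=\mathrm{ReLU}^2$.*
2. *For these two activations and $d\ge5$, the map $\psi$ lies in $\overline{\bigcup_T\mathcal A(T)}$ if and only if it is topologically isotopic to the identity.*

*Proof of (1).* If $\sigma\in C^1$, then (2.1) defines a continuous path of $C^1$ diffeomorphisms, which can be smoothed relative to its ends.

For the converse, extend a smooth field on $M$ to a compactly supported field on $\mathbb R^n$. On the unit ball, its components are integrals of ReLU, or of $\mathrm{ReLU}^2$, neurons against finite measures [17]. Its flow therefore has the form (2.1). Such flows generate a nontrivial normal subgroup of $\mathrm{Diff}_0(M)$, which is a simple group [26]. ∎

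Part (2) is proved in Section 4.1.

### 2.3 Implications for compositional models

For $d\ge5$ and $M$ with a flat chart, three approximation problems correspond to the three categories of manifold topology.

| Approximation of a smooth target | Equivalent condition |
|---|---|
| bounded time, $\mathrm{ReLU}^2$ | smoothly isotopic to $\mathrm{Id}$ |
| bounded time, ReLU | PL isotopic to $\mathrm{Id}$ |
| unbounded time, either activation | topologically isotopic to $\mathrm{Id}$ |

All three classes differ on the six-torus (Section 5). For $d\le3$ the three isotopy relations coincide. We make no claim about ReLU for $d=4$.

## 3. Finite-time approximation by flows: spheres

We begin with a case that contains all the analysis needed for the construction.

**Theorem 3.1.** *For $d\ge6$, every orientation-preserving diffeomorphism of the unit sphere $S^d$ has finite ReLU complexity.*

Call a homeomorphism between open subsets of smooth manifolds a *ReLU map* if, near each point, it is a finite composition of local diffeomorphisms and flow maps of ReLU fields. ReLU maps are closed under composition, inversion and products with an identity map.

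An *elementary isotopy* of $W$ is one of the form $\gamma\alpha_s\gamma^{-1}$, extended by the identity. Here $\gamma:U\to W$ is a ReLU map onto an open set, and $\alpha_s$ is a compactly supported smooth isotopy of $U$. Let $N(W)$ be the group generated by the end maps of elementary isotopies. Its elements are ReLU maps, and it is normalised by every ReLU homeomorphism of $W$.

The proof has three steps.

- **Step 1.** $N(M)\subset\mathcal T_{\mathrm{ReLU}}$.
- **Step 2.** ReLU flows produce conical singularities.
- **Step 3.** These singularities undo exotic diffeomorphisms of a disc.

### 3.1 Proofs of the results for spheres

We use Thurston's theorem that, for connected $W$, the group $\mathrm{Diff}_0(W)$ is simple and its universal cover is perfect [26, 11]. We also use fragmentation: a compactly supported smooth isotopy is a finite pointwise product of isotopies supported in members of any given open cover. To see this, apply [11, Proposition 3] to the factors $\alpha_{is/m}\alpha_{(i-1)s/m}^{-1}$ with $m$ large.

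**Lemma 3.2.** *Let $W$ be connected and let $\chi:B\to W$ be a chart on a ball centred at $0$. Let $\mathcal G$ be a set of germs of local homeomorphisms of $W$ that is closed under composition and contains the germs of $\mathrm{Diff}_0(W)$. Suppose that $\mathcal G$ contains the germ of $\chi\varphi_v^t\chi^{-1}$ at $\chi(0)$ whenever $v$ is a ReLU field whose trajectory from $0$ stays in $B$ up to time $t$.*

*Then every germ of a ReLU map into $W$ has the form $\eta e$, with $\eta\in\mathcal G$ and $e$ a local diffeomorphism.*

*Proof.* Germs of the form $\eta e$ are stable under right composition with local diffeomorphisms. It remains to compose with the germ $g$ of a ReLU flow at a point $p$. By subdividing time, assume that the trajectory of $p$ has diameter less than the radius of $B$.

Take a Euclidean isometry $\iota$ with $\iota(p)=0$. For one of its two possible orientations, the disc theorem gives $e=\xi\chi\iota$ near $g(p)$, with $\xi\in\mathrm{Diff}_0(W)$. Then

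$$\eta eg=\big[\eta\,\xi\,\chi(\iota g\iota^{-1})\chi^{-1}\big]\circ\chi\iota .$$

The bracket lies in $\mathcal G$, since $\iota g\iota^{-1}$ is again a ReLU flow. ∎

**Corollary 3.3.** *If $M$ has a flat chart, then $N(M)\subset\mathcal T_{\mathrm{ReLU}}$.*

*Proof.* Apply Lemma 3.2 to the germs of $\mathcal T_{\mathrm{ReLU}}$. By fragmentation, we may assume that $\gamma=\eta e$ near the support of $\alpha_s$, with $\eta\in\mathcal T_{\mathrm{ReLU}}$. Then $\gamma\alpha_1\gamma^{-1}=\eta(e\alpha_1e^{-1})\eta^{-1}\in\mathcal T_{\mathrm{ReLU}}$. ∎

For a possibly local homeomorphism $h$ of $S^{k-1}$, $k\ge3$, define its *cone* by $c(h)(r\theta)=r\,h(\theta)$. Let $\mathcal H$ be the group generated by the flows of ReLU fields on $\mathbb R^k$ with zero biases.

**Lemma 3.4.**

1. *$c(g)\in\mathcal H$ for every $g\in\mathrm{Diff}_0(S^{k-1})$.*
2. *Every ReLU map into $S^{k-1}$ is locally of the form $\eta e$, where $e$ is a local diffeomorphism and $c(\eta)$ is a restriction of an element of $\mathcal H$.*

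*Proof.* Every smooth even function on the sphere has the form $\int|a\cdot\theta|\,d\mathfrak m(a)$ with $\mathfrak m$ finite [25, §3.5]. Hence $\mathcal H$ contains the flow of every field $V$ that is smooth off the origin, positively homogeneous of degree one, and satisfies $V(-x)=V(x)$.

(1) Let $Q$ be a small open cap around the north pole. A smooth field $X$ compactly supported in $Q$ gives such a $V$ by $V(\pm r\theta)=rX(\theta)$. Flows generate $\mathrm{Diff}_0(Q)$. So for each $g\in\mathrm{Diff}_0(Q)$ there is $A_g\in\mathcal H$ that equals $c(g)$ on the cone over $Q$ and is the identity outside the cones over $\pm Q$.

We remove the antipodal part by the classical commutator argument (see [9]). For $w\perp e_k$, the map $j(x)=x+\mathrm{ReLU}(-x_k)w$ lies in $\mathcal H$ and fixes the upper half-space. For large $w$ it moves the cone over $-Q$ off itself. Therefore

$$[A_g,\ jA_hj^{-1}]=c([g,h]).$$

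Since $\mathrm{Diff}_0(Q)$ is perfect, (1) holds on $\mathrm{Diff}_0(Q)$. The same applies to every small cap, and fragmentation finishes the proof.

(2) Let $\mathcal G$ consist of the germs whose cones are restrictions of elements of $\mathcal H$. We check the hypothesis of Lemma 3.2 for $\chi(z)=(z,1)/|(z,1)|$ on the unit ball $B$.

Given a ReLU field $v$ on $\mathbb R^{k-1}$, the bias-free field $\big(\int\mathrm{ReLU}((a,b)\cdot x)\,d\mathfrak m,\ 0\big)$ has flow $E_t(r(z,1))=r(\varphi^t_vz,1)$. Choose a smooth odd function $f$ on the sphere with $f(\theta)=\log\theta_k$ on $\chi(B)$. The field $f(x/|x|)\,x$ is even, so its time-one map $R$ lies in $\mathcal H$. It sends $r(z,1)$ to $r\chi(z)$. Thus $c(\chi\varphi_v^t\chi^{-1})$ is a restriction of $RE_tR^{-1}$. ∎

Let $\tau:I\to I$ be any smooth function equal to $1$ near $0$ and to $0$ near $1$. The *tapered cone* of an isotopy $h_s$ of $S^{k-1}$ is

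$$\hat h(r\theta)=r\,h_{\tau(r)}(\theta).$$

It equals $c(h_1)$ near the centre of $D^k$ and the identity near the boundary. The operation $h\mapsto\hat h$ respects pointwise products.

**Lemma 3.5.** *If $h_s$ is elementary, then $\hat h\in N(\mathring D^k)$.*

*Proof.* Suppose first that $h_s$ is smooth, and put $G=\mathrm{Diff}_0(S^{k-1})$. A homotopy of $h$ relative to its ends changes $\hat h$ by a smooth isotopy supported in an annulus. So the assertion depends only on the class of $h$ in the universal cover $\tilde G$.

If $h_s=gO_sg^{-1}$ with $g\in G$ and $O_s\in SO(k)$, then $\hat h=c(g)\,\hat O\,c(g)^{-1}$. Here $\hat O$ is the end map of the smooth isotopy $x\mapsto O_{s\tau(|x|)}x$, so $\hat h\in N(\mathring D^k)$ by Lemma 3.4(1).

These paths generate a normal subgroup of $\tilde G$, which maps onto the simple group $G$. The quotient of $\tilde G$ by this subgroup is therefore a quotient of $\pi_1G$, hence abelian. It is trivial because $\tilde G$ is perfect. This proves the smooth case.

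In general, fragmentation and Lemma 3.4(2) reduce to $h_s=\eta\alpha_s\eta^{-1}$, where $\alpha_s$ is a smooth isotopy of the sphere supported in the domain of $\eta$, and $c(\eta)$ extends to some $E\in\mathcal H$. Then $\hat h=E\hat\alpha E^{-1}\in N(\mathbb R^k)$. Finally, conjugate by a diffeomorphism $\mathbb R^k\to\mathring D^k$ that fixes the support of $\hat h$ pointwise. ∎

Let $\mathcal K$ be the set of homeomorphisms $f$ of $D^k$ such that, with $h=f|_{\partial D^k}$, the cone $c(h)$ is a ReLU map and $c(h)^{-1}f\in N(\mathring D^k)$. This is a group, because ReLU homeomorphisms normalise $N(\mathring D^k)$. Its elements that fix the boundary pointwise lie in $N(\mathring D^k)$.

**Lemma 3.6.** *For $k\ge6$, the group $\mathcal K$ contains every orientation-preserving diffeomorphism $f$ of $D^k$ that equals a cone $c(h)$ near the boundary.*

*Proof.* After an isotopy supported in the interior, $f$ is the identity near $0$. On an annulus it is then a pseudo-isotopy of $S^{k-1}$.

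Cerf's theorem [4] says that the pseudo-isotopy group of a closed simply connected manifold of dimension at least five is connected. So, after a further isotopy supported in the interior,

$$f(r\theta)=r\,h_{1-\tau(r)}(\theta)$$

for a smooth isotopy $h_s$ ending at $h$. Now $c(h)\in\mathcal H$, and $c(h)^{-1}f$ is the tapered cone of $s\mapsto h^{-1}h_{1-s}$. Apply Lemma 3.5. ∎

*Proof of Theorem 3.1.* By the disc theorem, the diffeomorphism is smoothly isotopic to one supported in the interior of a disc. Apply Lemma 3.6 and Corollary 3.3. ∎

## 4. Finite-time approximation by flows: the general case

From now on $d\ge5$.

### 4.1 Preliminaries on smoothing theory

Let $E_d$ be the space of topological embeddings of the open unit ball into $\mathbb R^d$ that fix $0$, with the compact-open topology. It is homotopy equivalent to $\mathrm{Top}_d$ [16]. Let $E'_d$ be the subspace of Lipschitz maps $G$ whose derivative lies almost everywhere in some compact convex subset of $GL_d$. This is Clarke's nonsingularity condition [6], which is used for smoothing in [19].

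Linear interpolation from $G$ to the average of $DG$ against a fixed radial bump function stays in $E'_d$. It is continuous in $G$, by integration by parts. Hence $E_d'$ deformation retracts to $GL_d$, compatibly with orthogonal changes of frame.

For $d\ge5$ the pair $(E_d,E'_d)$ is therefore 2-connected with $\pi_3=\mathbb Z/2$ [15, Essay V]. For $d=2$, Kneser's theorem $\mathrm{Top}_2\simeq O_2$ [18] gives

$$\pi_3(E_2,E_2')=0.\tag{4.1}$$

Let $\phi_t$ be a topological isotopy of $M$ ending at a diffeomorphism. For small $\varepsilon$, the maps

$$G^\varepsilon_{x,t}(z)=\varepsilon^{-1}\exp^{-1}_{\phi_t(x)}\phi_t(\exp_x\varepsilon z)$$

form a section of a bundle over $M\times I$ with fibre $E_d$. Over $M\times\partial I$ this section lies in $E_d'$. The first obstruction to deforming it into $E_d'$ everywhere is the Kirby–Siebenmann class

$$\kappa(\phi)\in H^3(M\times I,M\times\partial I;\mathbb Z/2)=H^2(M;\mathbb Z/2).$$

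Make $\phi_t$ stationary near the ends and put $\Psi(x,t)=(\phi_t(x),t)$. Let $\Theta_\phi$ be the pull-back by $\Psi$ of the standard smooth structure on $M\times I$. We use the following published results.

**(T1)** A diffeomorphism is PL isotopic to the identity if and only if it is the end map of a topological isotopy with $\kappa=0$ [15, Essay V; 3].

**(T2)** Suppose that $\kappa(\phi)=0$ and that $C$ is a subcomplex of $M$ of dimension at most five. Then $\Theta_\phi$ is isotopic, relative to a neighbourhood of the ends, to a structure that is standard near $C\times I$. This is the classification of smoothings, together with $\pi_i(\mathrm{Top}/O)=0$ for $i\le6$, $i\neq3$ [15, Essays IV, V].

**(T3)** *Product structure theorem.* Let $V$ be a manifold without boundary of dimension at least five. Suppose that a smooth structure near $V\times0\subset V\times\mathbb R^j$ is a product along $\mathbb R^j$ near all points of $V\times0$ outside a compact set. Then an isotopy, compactly supported in any prescribed neighbourhood of $V\times0$, makes it a product near all of $V\times0$ [15, Essay I, §§4–5].

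**(T4)** *Concordance implies isotopy.* Let $V$ be smooth, without boundary, of dimension at least five. Let $\Theta$ be a smooth structure on $V\times I$ that is standard near $V\times0$ and outside a compact set. Then there is an arbitrarily small, compactly supported isotopy $h_s$ of $V\times I$, fixed near $V\times0$, such that $h_1^*\Theta$ is standard [15, Essay I, §4].

**(T5)** A smooth pseudo-isotopy of $M$ that is topologically isotopic to the identity relative to $M\times0$ is smoothly so [3; see also 12]. In particular, its restriction to $M\times1$ lies in $\mathrm{Diff}_0(M)$.

*Proof of Proposition 2.3(2).* The homeomorphism group of $M$ is locally contractible [8]. So a diffeomorphism that is a uniform limit of flows is topologically isotopic to the identity.

Conversely, let $\phi_t$ end at $\psi$, and apply (T4) to $\Theta_\phi$. Then $\Psi h_1$ is a smooth, topologically trivial pseudo-isotopy whose top is arbitrarily close to $\psi$. By (T5), its top lies in $\mathrm{Diff}_0(M)\subset\mathcal T_\sigma$. ∎

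### 4.2 Finite time implies PL isotopy

By (T1), it suffices to prove the following.

**Proposition 4.1.** *If $\phi_t$ solves (2.1) with $\sigma=\mathrm{ReLU}$ and $\phi_1$ is a diffeomorphism, then $\kappa(\phi)=0$.*

We first describe the singularities of the flow. We then put a surface in general position with respect to them, and evaluate $\kappa$ on it.

**Step 1: Jacobians and tangent flows.** Give $I\times\Lambda$ the finite measure $\mu=dt\,d\nu_t$. For $\omega=(t,a,b,w)$, write

$$\ell_\omega(x)=a\cdot\phi_t(x)+b,\qquad S_x=\{\omega:\ell_\omega(x)=0\},\qquad m(x)=\mu(S_x),\qquad Y_w(x)=P_xw .$$

A *gate at $x$* is a measurable function $\zeta:I\times\Lambda\to[0,1]$ that equals $1$ where $\ell_\omega(x)>0$ and $0$ where $\ell_\omega(x)<0$. Let $J_t^\zeta(x):T_xM\to T_{\phi_t(x)}M$ be the solution operator of the linear equation

$$\nabla_tz=\int_\Lambda\big[\mathrm{ReLU}(\ell_\omega(x))\,\nabla_zY_w+\zeta(\omega)(a\cdot z)\,Y_w\big]\,d\nu_t\tag{4.2}$$

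along the trajectory of $x$. Let $\mathcal J_t(x)$ be the set of these operators, over all gates.

The operator $J_t^\zeta(x)$ is invertible and continuous in $(x,t,\zeta)$, with the weak-* topology on $\zeta$. If $x_i\to x$, every weak-* limit of gates at $x_i$ is a gate at $x$. Hence $\mathcal J_t(x)$ is compact and upper semicontinuous in $(x,t)$. Its members all induce the same orientation, since the gates form a convex set.

In (4.2), replace $\zeta(\omega)(a\cdot z)$ by $\mathrm{ReLU}(a\cdot z)$ for $\omega\in S_x$. Call the resulting solution operator $\phi_t'$ the *tangent flow* at $x$. It is a positively homogeneous homeomorphism. Dominated convergence and Grönwall's inequality give

$$r^{-1}\exp^{-1}_{\phi_t(x)}\phi_t(\exp_xru)\longrightarrow\phi_t'(u)\qquad(r\downarrow0),\tag{4.3}$$

uniformly for $t\in I$ and bounded $u$.

By the theorems of Rademacher and Fubini, for almost every $x$ the map $\phi_t'$ is linear for almost every $t$, and hence for every $t$. Taking the odd part of its equation gives (4.2) with $\zeta=1/2$ on $S_x$. Thus

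$$D\phi_t(x)\in\mathcal J_t(x)\quad\text{for almost every }x\text{ and all }t.\tag{4.4}$$

Define

$$L_x=\{u\in T_xM:\ a\cdot\phi_t'(u)=0\ \text{ for $\mu$-almost every }\omega\in S_x\}.$$

A curve $z$ with $a\cdot z(t)=0$ almost everywhere on $S_x$ solves the tangent equation if and only if it solves (4.2), whichever gate is used. By uniqueness of solutions, $\phi_t'$ may be replaced by any $J_t^\zeta(x)$ in the definition. So $L_x$ is a linear subspace, and for every gate

$$\phi'_t(u+l)=\phi_t'(u)+J_t^\zeta(x)\,l\qquad(u\in T_xM,\ l\in L_x).\tag{4.5}$$

**Lemma 4.2.**

1. *If $\operatorname{codim}L_x\le1$, then $\operatorname{conv}\mathcal J_t(x)$ consists of invertible maps for every $t$.*

*Suppose next that $x_i\to x$ and $(x_i-x)/|x_i-x|\to u$.*

2. *If $m(x_i)\to m(x)$, then $u\in L_x$.*
3. *If $\operatorname{codim}L_x=2$, $u\notin L_x$ and $t_i\to t$, then all limit points of $\mathcal J_{t_i}(x_i)$ lie in a compact convex set of invertible maps that depends only on $(x,u,t)$.*

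*Proof.* The determinant is affine on any set of linear maps that agree on a hyperplane. Together with (4.5) and the common orientation, this gives (1).

For $\omega\in S_x$, (4.3) gives $\ell_\omega(x_i)/|x_i-x|\to a\cdot\phi_t'(u)$. Therefore

$$\limsup_i S_{x_i}\subset\{\omega\in S_x:\ a\cdot\phi_t'(u)=0\}.$$

The reverse Fatou inequality gives (2).

The same limit shows that every weak-* limit $\zeta$ of gates at $x_i$ satisfies

$$\zeta(\omega)\,a\cdot\phi_t'(u)=\mathrm{ReLU}(a\cdot\phi_t'(u))\quad\text{on }S_x.$$

For all gates with this property, $J_t^\zeta(x)u=\phi_t'(u)$. The corresponding operators agree on the hyperplane $L_x+\mathbb Ru$, so (3) follows as in (1). ∎

**Step 2: a generic surface.** The singularities of a single ReLU field lie on affine subspaces [7]. Those of a flow are curved and may be dense. We control them by a dimension reduction in the style of Federer and Almgren (see [27]), with $m$ as the density.

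**Lemma 4.3.** *Every smooth map from a closed surface $\Sigma$ to $M$ is homotopic to a smooth map $e$ with the following property. Whenever $\operatorname{codim}L_{e(y)}\ge2$, the codimension is exactly two and $de(T_y\Sigma)\oplus L_{e(y)}=T_{e(y)}M$.*

*Proof.* Translate the given map by a small $p\in\mathbb R^n$ and project back to $M$. This gives a submersion $\mathbf e(p,y)$. Work in local coordinates $q=(p,y)\in\mathbb R^{n+2}$, and put $\pi(q)=p$ and $\tilde L_q=d\mathbf e_q^{-1}L_{\mathbf e(q)}$.

Let $B$ be the set where $\dim\tilde L_q\le n$ and $\pi\tilde L_q\ne\mathbb R^n$. For any $p\notin\pi(B)$, the map $e=\mathbf e(p,\cdot)$ has the required property. We show that $\pi(B)$ is null.

For $q\in B$, choose an $n$-plane $L_q'\supset\tilde L_q$ on which $\pi$ is singular. Fix $0<\eta\le1/10$. By Lemma 4.2(2), there is $\delta(q)>0$ such that

$$|q'-q|<\delta(q),\quad|m(\mathbf e(q'))-m(\mathbf e(q))|<\delta(q)\quad\Longrightarrow\quad\operatorname{dist}(q'-q,L'_q)\le\eta|q'-q| .$$

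Split $B$ into countably many pieces, on each of which:

- a common $\delta$ works;
- the diameter and the oscillation of $m\circ\mathbf e$ are less than $\delta$;
- all the planes $L'_q$ are within $\eta$ of one of them, $L$.

Each piece lies in a $3\eta$-Lipschitz graph over $L$. On that graph the Jacobian of $\pi$ is at most $C_n\eta$.

Taking $\eta=1/10$ covers $B$ by countably many compact sets $A$ of finite $n$-dimensional Hausdorff measure $\mathcal H^n(A)$. For arbitrary $\eta$, intersect the corresponding graphs with $A$ and make these Borel sets disjoint. The area formula bounds the outer measure of $\pi(B\cap A)$ by $C_n\eta\,\mathcal H^n(A)$. Let $\eta\to0$. ∎

**Step 3: proof of Proposition 4.1.** Every class in $H_2(M;\mathbb Z/2)$ is represented by a map $e:\Sigma\to M$ as in Lemma 4.3. It suffices to show that $\kappa$ vanishes on this class.

Let $Z$ be the set of $x$ for which some $\operatorname{conv}\mathcal J_t(x)$ contains a singular map. It is closed by upper semicontinuity. At a point of $e^{-1}(Z)$, Lemma 4.2(1) gives $\operatorname{codim}L\ge2$. Lemmas 4.3 and 4.2(3) then show that the point is isolated in $e^{-1}(Z)$. So $e^{-1}(Z)$ is finite.

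Remove small discs around these points. By (4.4) and upper semicontinuity, $G^\varepsilon$ lies in $E_d'$ over the rest of $\Sigma\times I$ when $\varepsilon$ is small. The value of $\kappa$ is therefore a sum of local classes in $\pi_3(E_d,E_d')$, one for each disc.

Fix one of the points, take coordinates on $\Sigma$ centred there, and put $x=e(0)$. We claim that there are $c,r_0,\delta>0$ such that, whenever

$$|p|=1,\qquad t\in I,\qquad r\le r_0,\qquad \varepsilon\le cr,$$

we have $|\det|\ge\delta$ on the convex hull of the essential range of $DG^\varepsilon_{e(rp),t}$.

Otherwise, take counterexamples with $c,r_0,\delta\to0$ and with $(p,t)$ convergent. All points of the balls of radius $\varepsilon$ around $e(rp)$ then approach $x$ in a single direction outside $L_x$. This contradicts (4.4) and Lemma 4.2(3).

Hence, for every small $r$, the local class is represented by the map $(p,t)\mapsto G^{cr}_{e(rp),t}$ on $D^2\times I$. By (4.3), these maps converge as $r\to0$ to

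$$G^0_{p,t}(z)=c^{-1}\big[\phi_t'(de_0(p)+cz)-\phi_t'(de_0(p))\big].$$

The limit still sends $\partial(D^2\times I)$ into $E'_d$. For $t=0,1$ it is linear. For $|p|=1$, pass to a Hausdorff limit of the convex hulls above and use weak-* convergence of the derivatives. So $G^0$ represents the local class.

Fix a gate and identify $T_{\phi_t(x)}M$ with $T_xM=\mathbb R^2\times L_x$ by $J^\zeta_t(x)$. By (4.5),

$$G^0_{p,t}(q,l)=\big(\alpha_{p,t}(q),\ l+\beta_{p,t}(q)\big),\qquad\alpha_{p,t}\in E_2 .$$

A Lipschitz map of this form lies in $E_d'$ exactly when $\alpha_{p,t}\in E_2'$. Scaling $\beta$ to zero shows that the local class comes from $\pi_3(E_2,E_2')$. It vanishes by (4.1). ∎

### 4.3 PL isotopy implies finite time

We first deform the target into a diffeomorphism that preserves every cell of a decomposition of $M$. This is a version of the block diffeomorphisms of smoothing theory. We then apply Section 3 one cell at a time.

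**Lemma 4.4.** *There are finitely many smooth functions $f_v$ on $M$, whose zero sets $W_v$ are hypersurfaces in general position, with the following property. Every nonempty set defined by prescribing the signs $+,0,-$ of all the $f_v$ is the interior $P^\circ$ of a closed topological disc $P$.*

*Proof.* Let $\lambda_v$ be the barycentric coordinates of a smooth triangulation, and put $g_v=\lambda_v-1/(d+2)$. At every point some $g_v$ is positive.

For a given sign pattern, let $A$ and $J$ be the sets of vertices with signs $+$ and $0$. Then $A\cup J$ spans a simplex. On the closed stratum, the remaining coordinates range over a truncated cone on the link of this simplex. For each of their values, the coordinates in $A$ range over a nondegenerate simplex of dimension $|A|-1$. So the closed stratum is a disc.

Fix a point $x$ of the open stratum. The functions $g_v$, $v\in J$, have independent derivatives along the simplex carrying $x$, since $J$ omits one of its vertices. They are smooth on every closed simplex containing $x$. In suitable smooth coordinates, their first $|J|$ partial derivatives therefore stay close to one invertible matrix, almost everywhere near $x$.

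Let $f_v$ be sufficiently fine mollifications of $g_v$. By compactness, the same local property holds for $(1-t)g_v+tf_v$, $t\in I$. In particular the $W_v$ are in general position. Moreover, the interpolated functions, together with $t$ and the other coordinates, form topological charts on $M\times I$. Each closed stratum of the interpolation thus projects to $I$ by a proper topological submersion. Such a map is a bundle [15, Essay II, §1], so the closed strata for $f_v$ are discs too. ∎

Write $M^{(k)}$ for the $k$-skeleton of this decomposition. Choose compatible collars of the hypersurfaces, that is, commuting fields $X_v$ near $W_v$ with $X_vf_u=\delta_{uv}$ near $W_u\cap W_v$. Near an open cell of codimension $j$ they give product coordinates $(z,y)\in P^\circ\times\mathbb R^j$, where $y$ lists the $f_v$ that vanish on $P$.

Call a homeomorphism of $M$, or of $M\times I$, *straight* if it preserves all the signs and, near each $W_v$, preserves $f_v$ and commutes with the flow of $X_v$.

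A compactly supported isotopy $h_s$ of $P^\circ$, or of $P^\circ\times I$, has a *tube extension*

$$(z,y)\mapsto(h_{s\beta(y)}(z),y),\qquad\beta(y)=\prod_i\beta_0(y_i).$$

Here $\beta_0$ is a bump function equal to $1$ near $0$, with sufficiently small support. The extension is straight and fixes the other cells of dimension at most $\dim P$. If $h_s$ is an elementary isotopy of $P^\circ$, its extension is an elementary isotopy of $M$.

**Proposition 4.5.** *If $\psi$ is PL isotopic to the identity, there is a straight diffeomorphism $\xi$, equal to the identity on $M^{(5)}$, with $\psi\xi\in\mathrm{Diff}_0(M)$.*

*Proof.* By (T1) and (T2), choose an isotopy $\phi_t$ ending at $\psi$, and isotope $\Theta_\phi$ to be standard near $M^{(5)}\times I$.

Apply (T3) to $P^\circ\times(0,1)$ for the remaining cells, in order of increasing dimension. The product structure already obtained near the faces of $P$ and near the ends supplies its hypothesis. We obtain a structure $\Theta=H^*\Theta_\phi$ that is a product $\Theta_P\times\mathbb R^j$ near each $P^\circ\times I$. Here $H$ is isotopic to the identity relative to the ends.

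Pass through these cells once more, in the same order. When $P$ is reached, $\Theta_P$ is standard near $P^\circ\times0$ and outside a compact set. Take the isotopy given by (T4), and pull $\Theta$ back by the end map of its tube extension. The structure becomes standard near $P^\circ\times I$. It remains a product near the higher cells, because the extension is straight.

Let $F$ be the composition of these end maps. Then $\Psi HF$ is a smooth pseudo-isotopy, and it is topologically isotopic to the identity relative to $M\times0$. Its top is $\psi\xi$, where $\xi=F|_{M\times1}$. Hence $\xi$ is a diffeomorphism, and (T5) applies. ∎

**Proposition 4.6.** *Every straight diffeomorphism $\xi$ that is the identity on $M^{(5)}$ lies in $N(M)$.*

*Proof.* We argue by induction on $k\ge6$. Suppose that $\xi$ agrees on $M^{(k-1)}$ with a product $\phi$ of end maps of tube extensions of elementary isotopies of cells of dimension less than $k$. For $k=6$, take $\phi=\mathrm{Id}$. It suffices to show that

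$$\phi^{-1}\xi|_{P^\circ}\in N(P^\circ)\quad\text{for each $k$-cell }P.\tag{4.6}$$

Indeed, multiplying $\phi$ by tube extensions of the factors in (4.6) then gives agreement on $M^{(k)}$.

*Rounding the cell.* Put $y_v=|f_v|$ for the hypersurfaces that meet $P$ without containing it. Take a smooth function $g$ with $g(0)=2$, $g'<0$ on $[0,\delta)$ and $g=0$ on $[\delta,\infty)$. Here $\delta$ is small compared with all the collars used so far. On $P$, define

$$\rho=\sum_vg(y_v),\qquad X=-\sum_vg(y_v)\frac{\partial}{\partial y_v},\qquad D=\{\rho\le1\}\subset P^\circ .$$

We have $X\rho>0$ wherever $\rho>0$. So $D$ is a smooth compact manifold, and the orbits of $X$ identify $P$ with $D$ plus an external collar.

Thus $D$ is a topological disc of dimension at least six. By the h-cobordism theorem it is diffeomorphic to $D^k$ [22, §9]. By uniqueness of collars, we may choose this identification so that, near $\partial D$, the function $\rho$ depends only on the radius and the orbits of $X$ are radial.

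The map $\xi$ and each factor of $\phi$ preserve $\rho$ and permute the orbits of $X$. They therefore preserve $D$ and are cones near $\partial D$. Outside $D$ they are determined by their values on $\partial P$. In particular, $\phi^{-1}\xi$ is the identity on $P\setminus\mathring D$. So (4.6) follows once we show that all these maps restrict to elements of $\mathcal K$.

The map $\xi$ is the identity near a vertex of $P$, so it preserves the orientation of $D$. Lemma 3.6 gives $\xi|_D\in\mathcal K$.

*The factors of $\phi$.* A factor that is nontrivial on $P$ comes from a face of $P$. In the product coordinates of that face, it is the end map of

$$\Xi_s(z,y)=(\gamma\alpha_{s\beta(y)}\gamma^{-1}z,\ y).$$

For small $\delta$, both $\rho$ and $X$ involve only $y$ on this tube, and $\beta$ is constant along $X$. Hence $h_s=\Xi_s|_{\partial D}$ is an elementary isotopy of the sphere, with conjugating map $\gamma\times\mathrm{Id}$.

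Choose $\tau$ equal to $1$ outside the radial collar, and set $\Xi'(r\theta)=r\,h_{1-\tau(r)}(\theta)$. Then $c(h_1)^{-1}\Xi'$ is the tapered cone of the elementary isotopy $h_1^{-1}h_{1-s}$. By Lemma 3.5 it lies in $N(\mathring D)$. It equals $c(h_1)^{-1}$ near the centre, so $c(h_1)$ is a ReLU map by homogeneity.

Finally, regard $\tau$ as a function of $\rho$, and so of $y$. The map $\Xi'^{-1}\Xi_1$ is the conjugate by $\gamma\times\mathrm{Id}$ of the end map of

$$(z,y)\mapsto\big(\alpha^{-1}_{s(1-\tau)\beta(y)}\,\alpha_{s\beta(y)}\,z,\ y\big).$$

This isotopy is smooth, and its conjugate has compact support in $\mathring D$. So $\Xi'^{-1}\Xi_1\in N(\mathring D)$, and $\Xi_1|_D\in\mathcal K$. ∎

*Proof of Theorem 2.2.* Necessity follows from Proposition 4.1 and (T1). For sufficiency, Propositions 4.5 and 4.6 give $\psi\in N(M)$, and Corollary 3.3 applies. ∎

## 5. Applications

### 5.1 Layer normalisation revisited

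For $d\ge5$, the smooth isotopy classes of orientation-preserving diffeomorphisms of $S^d$ form the group $\Theta_{d+1}$ of homotopy spheres [21, 14, 4]. All of these classes are PL trivial. The smooth targets on $S^d$ therefore fall into exactly **two** components for ReLU.

For $\mathrm{ReLU}^2$ there are exactly $2|\Theta_{d+1}|$ components, and every $C^1$ activation has at least that many. This is $56$ on $S^6$ and $1984$ on $S^{10}$. These numbers count the initialisations needed to put every smooth target within finite depth.

The failure of smooth activations is quantitative. If $\sigma'$ is locally Lipschitz and the diffeomorphism $\psi$ is not in $\mathrm{Diff}_0(M)$, then

$$\inf_{\phi\in\mathcal A(T)}\|\phi-\psi\|_{C^0}\ge c\,e^{-CT}\qquad\text{for all }T.$$

Indeed, $\|\phi\|_{C^{1,1}}\le Ce^{CT}$ by Grönwall's inequality, while $\|\phi-\psi\|_{C^1}$ is bounded below because isotopy classes are $C^1$-open. The claim follows from the interpolation inequality $\|f\|_{C^1}^2\le C\|f\|_{C^0}\|f\|_{C^{1,1}}$. For ReLU and an exotic diffeomorphism of a sphere, the same infimum is zero from some finite $T$ onwards.

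### 5.2 When approximation implies finite-time approximation

Let $d\ge5$ and let $M$ have a flat chart. If $H^2(M;\mathbb Z/2)=0$, then $\kappa$ always vanishes. By Theorem 2.2 and Proposition 2.3, every diffeomorphism that ReLU flows approximate at all is then approximated in bounded time.

This fails in general. By the computation of the mapping class groups of tori [12, §4; 13], the topologically trivial diffeomorphisms of $T^6$ form $2^{15}\cdot28$ smooth isotopy classes, of which $28$ are PL trivial. Embed $T^6$ with a flat chart. Both ReLU and $\mathrm{ReLU}^2$ flows approximate all $2^{15}\cdot28$ classes. In bounded time, ReLU reaches exactly $28$ of them, and $\mathrm{ReLU}^2$ exactly one.
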